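# Minimax precision at a latent cutoff when treatment is recorded for a subsample

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sharp regression discontinuity design with a noisy score, a unit's treatment label reveals its true side of the cutoff. We determine what labels are worth when the noisy score and a binary outcome are observed for $n$ units and the label for only $m$ of them. The error is Gaussian with known standard deviation $\sigma$. The latent density is continuous and bounded above and below on $[-1,1]$, and the conditional means are Hölder with known exponent $\beta\in(0,1]$.

When the density is also Hölder, we find the order of minimax absolute error and honest interval length uniformly over $n\ge2$, $0\le m\le n$ and $\sigma\in[0,1]$. The resolutions contributed by the two samples multiply. For fixed $\sigma>0$ the rate is

$$\Big\{\frac{(\log\log n)^2}{\log n\,\cdot\,\log((1+m)\log n)}\Big\}^{\beta},$$

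which can be a power of $\log n$ faster than either sample allows alone. For fixed $\sigma>0$ we also find the exact order for merely continuous densities, and we show that choosing adaptively which units to label improves neither rate.

## 1 Introduction

This paper finds the minimax precision for a latent-cutoff treatment effect when treatment is recorded for only part of the sample. The starting point is the source paper [S], in which every unit reports a Gaussian-contaminated score, a binary outcome and its true-side assignment. Assignment splits the data into two arms and turns the cutoff into a support endpoint. At fixed noise, [S, Theorem 2] obtains the rate $(\log\log n/\log n)^{2\beta}$.

The application proposed in [S, Section 6.2] obtains assignment by linkage to administrative records. Such linkage may be costly or incomplete. How many labels does the endpoint rate require? And when there are fewer, do unlabeled units help, although they cannot be allocated to an arm?

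Our first result is an estimator that uses both kinds of unit, with a finite-sample risk bound and an honest interval (Theorem 1). It averages a low-degree endpoint polynomial over the labeled units. It then uses all units to subtract the part of that polynomial lying away from the cutoff. That part is smooth across the cutoff, so it can be estimated without labels.

Our second result shows that this estimator has optimal order for every $(n,m,\sigma)$ when the latent density is Hölder (Theorem 2). The rate is $h_\star^\beta$ with

$$h_\star=\ell/L_\star .$$

Here $\ell$ is the resolution available without labels, and $L_\star\ge1$ is the polynomial degree that the labeled sample can support. At $m=n$ the formula returns the three regimes of [S].

Our third result concerns fixed $\sigma>0$ and covers the exact class of [S], whose densities need only be continuous (Theorem 3). The same product rate holds when $\log m\ge(\log\log n)^2$. Below that threshold, an explicit extra factor is necessary and sufficient. The lower bounds persist when the researcher inspects all scores and outcomes and then selects the units to label sequentially.

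For example, on the class of [S], with fixed $\sigma>0$ and $m=\lceil\exp\sqrt{\log n}\,\rceil$, the minimax orders are as follows.

| Data | Minimax order |
|---|---|
| The $m$ labeled units only | $\{(\log\log n)^2/\log n\}^\beta$ |
| All $n$ units, no labels | $\{(\log\log n)^2/\log n\}^\beta$ |
| All $n$ units, $m$ labels | $\{(\log\log n)^2/(\log n)^{3/2}\}^\beta$ |
| All $n$ units, all labels | $\{(\log\log n)^2/(\log n)^{2}\}^\beta$ |

The last rate is already attained with $n^\delta$ labels, for any fixed $\delta>0$.

Section 2 discusses earlier work and Section 3 defines the experiment. Sections 4 and 5 state the results, and Section 6 interprets them. The appendices contain all proofs.

## 2 Related work

### 2.1 Cutoffs with a mismeasured score

The closest work is [S], which solves the case $m=n$. We take from it the latent model, the decision criteria, the Chebyshev endpoint kernel and the stabilized arm ratios. The use of Legendre cancellation in the lower bound also comes from there. We reprove the facts that we need.

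Pei and Shen [2017] establish identification under Gaussian error when treatment is observed. Dong [2018, Chapter 2] studies a deconvolution local-linear estimator for that setting. As we recall it, that chapter also proposes one-sided kernels for wholly unrecorded treatment. Davezies and Le Barbanchon [2017] use an auxiliary sample containing the true score, whereas our subsample reveals only its sign. We know of no earlier minimax result for partially recorded treatment in this model.

### 2.2 Deconvolution and polynomial methods

Fan and Truong [1993] give logarithmic minimax rates for errors-in-variables regression, and Meister [2007] shows that compact support improves deconvolution. Neumann [1997] and Goldenshluger et al. [2006] locate an unknown jump under blurring with polynomial Fourier decay. Our target is the size of a jump at a known location under Gaussian blurring.

Several of our devices are classical. Subtracting a one-sided polynomial to leave a smooth remainder is the Krylov–Lanczos treatment of the Gibbs phenomenon [Eckhoff, 1995]. Our surrogate label is the integral of a fast decreasing polynomial in the sense of Ivanov and Totik [1990]. Moment matching is a standard route to Gaussian-mixture lower bounds [Wu and Yang, 2020]. The lower bound here needs two orders of cancellation at once, one on the whole interval and one on each half. We obtain both by mixing dilations of a single profile.

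### 2.3 Labeled and unlabeled observations

Castelli and Cover [1996] compare the value of the two kinds of observation in mixture classification. Combining subsample and full-sample averages is familiar from missing-data estimation [Robins et al., 1994] and prediction-powered inference [Angelopoulos et al., 2023]. Those two methods reduce the variance of a regular estimator. Here the full sample is used to reduce bias.

## 3 Experiment, assumptions, and decision criteria

Fix $\beta\in(0,1]$ and put $\nu=2\beta+1$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\beta$ unless stated otherwise. Write $[v]_\beta$ for the Hölder seminorm on $[-1,1]$ and $\phi_\sigma$ for the $N(0,\sigma^2)$ density.

**Definition 1 (Latent classes).** For known $\sigma\in[0,1]$, the class $\mathcal M_\beta(\sigma)$ of [S] consists of the laws of $(X,Y^0,Y^1,\varepsilon)$, with $Y^0,Y^1$ binary, that satisfy:

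- **(Score.)** $X$ is supported on $[-1,1]$, where it has a continuous density $f$ with values in $[1/4,3/4]$.
- **(Means.)** Each $\mu_d(x)=E[Y^d\mid X=x]$ takes values in $[1/4,3/4]$ and has $[\mu_d]_\beta\le2$.
- **(Error.)** $\varepsilon\sim N(0,1)$ is independent of $(X,Y^0,Y^1)$.

The subclass $\mathcal M^H_\beta(\sigma)$ also requires $[f]_\beta\le2$.

Set $D=1\{X\ge0\}$, $Y=Y^D$ and $W=X+\sigma\varepsilon$. The target is $\theta=\mu_1(0)-\mu_0(0)$.

**Definition 2 (Partially labeled experiments).** There are $n\ge2$ independent units and a label budget $m\in\{0,\dots,n\}$. The pairs $(W_i,Y_i)$ are observed for all units.

- **(Subsample labels.)** $D_i$ is observed for $i\le m$.
- **(Selected labels.)** After seeing all pairs, the researcher queries $m$ labels in sequence. Each choice may depend on everything observed so far.

Procedures may use independent randomization. For a given class and experiment, define

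$$\mathcal R=\inf_{\hat\theta}\sup_PE_P|\hat\theta-\theta|,\qquad \mathcal L=\inf_I\sup_PE_P\,\mathrm{length}(I).$$

The second infimum runs over *honest* intervals: closed intervals $I\subset[-1,1]$ that cover $\theta$ with probability at least $0.9$ throughout the class. With selected labels, both infima also range over the selection rule. Subsample labels are meant unless we say otherwise.

## 4 Observable estimation and finite-sample inference

Let $\bar\sigma=\max\{\sigma,n^{-1/\nu}\}$. With $\mathsf T_L$ the Chebyshev polynomial, define the polynomials

$$F_L(u)=\frac{1-\mathsf T_L(1-2u)}{2L^2u},\qquad K_L(u)=\frac{F_L(u)^3}{\int_0^1F_L^3}.$$

The second is the endpoint kernel of [S]. Let $A_0$ be the absolute integer constant supplied by Lemma 3.

**Definition 3 (Surrogate label and weights).** Given integers $L\ge1$, $q\ge A_0L$ and $J\ge1$, put

$$T=qJ,\qquad b=\min\{1,A_0\bar\sigma\sqrt T\},\qquad a=b/J,\qquad \Omega(x)=e^{-x^2/(8\bar\sigma^2)}.$$

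The surrogate label is the polynomial $H$ determined by

$$H'(x)\propto F_{8J}\Big(\frac{(x-a/2)^2}{4b^2}\Big)^q,\qquad H(-b)=0,\qquad H(b)=1.$$

There are two versions of the weights.

- **(Labeled version, $m\ge1$.)** $k_1(x)=a^{-1}K_L(x/a)\Omega(x)$ and $k_2=-Hk_1$.
- **(Label-free version, $L=1$.)** $k_1=0$ and $k_2=H'\Omega$.

In both versions, $k(x)=1\{x\ge0\}k_1(x)+k_2(x)$.

In the labeled version, $k$ is $k_1$ times the difference between the true and surrogate labels. The surrogate rises from nearly zero to nearly one inside $[0,a]$, so $k$ is negligible elsewhere.

Let $\psi_j$ have Fourier transform $e^{\sigma^2t^2/2}\,\widehat{k_j}(t)$. Lemma 2 shows that $\psi_j$ exists and satisfies $E\psi_j(x+\sigma\varepsilon)=k_j(x)$.

**Algorithm 1 (Two-sample ratio).** Let $s_d=2d-1$, $\kappa=\int_0^ak$ and $\pi_-=\int_{-1}^0k\big/\int_{-1}^1k$.

1. For each arm $d$, compute
$$\hat A_d=\frac1m\sum_{i\le m}1\{D_i=d\}Y_i\psi_1(s_dW_i)+\frac1n\sum_{i\le n}Y_i\psi_2(s_dW_i).$$
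The first sum is omitted in the label-free version.
2. Compute $\hat B_d$ in the same way, with $Y_i$ replaced by one.
3. Let $\hat\theta$ be the projection onto $[-1/2,1/2]$ of
$$\frac1{1-2\pi_-}\Big(\frac{\hat A_1}{\max\{\hat B_1,\kappa/8\}}-\frac{\hat A_0}{\max\{\hat B_0,\kappa/8\}}\Big).$$

**Theorem 1 (Finite-sample guarantee).** *Suppose that $a\le\bar\sigma L^2$. For a sufficiently large $C$, put*

$$\rho=C\Big\{\Big(\frac a{L^2}\Big)^\beta+\frac{(e+\bar\sigma^2L/a^2)^{CL}}{\sqrt{m\bar\sigma}}+\frac{(e+\bar\sigma^2T)^{CT}}{\sqrt{n\bar\sigma}}\Big\},\tag{1}$$

*omitting the middle term in the label-free version. Then, on $\mathcal M_\beta^H(\sigma)$, we have $E|\hat\theta-\theta|\le\rho$, and $[\hat\theta-10\rho,\hat\theta+10\rho]\cap[-1,1]$ is honest. Both conclusions hold on $\mathcal M_\beta(\sigma)$ with $\rho+C2^{-q/2}$ in place of $\rho$.*

The labeled sample pays only for degree $L$. The larger degree $T$ is charged to the full sample.

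## 5 Minimax rates across noise scales and label budgets

**Definition 4 (Product resolution).** Put

$$N=\log(e+n\bar\sigma^\nu),\qquad M=\log(e+m\bar\sigma^\nu),\qquad\zeta=\bar\sigma^2N,$$

$$b_\star=\min\{1,\sqrt\zeta\},\qquad T_\star=\frac N{\log(e+\zeta)},\qquad \Lambda=\log\Big(e+\frac{(1+\zeta)N}M\Big).$$

The label-free resolution, the label gain and the combined resolution are

$$\ell=\frac{b_\star}{T_\star},\qquad L_\star=1+\frac M\Lambda,\qquad h_\star=\frac{\ell}{L_\star}.$$

**Theorem 2 (Uniform frontier for Hölder densities).** *On $\mathcal M_\beta^H(\sigma)$ with subsample labels,*

$$\mathcal R\asymp\mathcal L\asymp h_\star^\beta,$$

*uniformly over $n\ge2$, $0\le m\le n$ and $\sigma\in[0,1]$. The procedures of Theorem 1 attain this order with tuning that depends only on $(\beta,n,m,\sigma)$.*

Substituting in Definition 4 gives the following orders for $h_\star$.

| Regime | $m=0$ | General $m$ | $m=n$ |
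|---|---|---|---|
| Direct: $\sigma\le n^{-1/\nu}$ | $n^{-1/\nu}$ | $n^{-1/\nu}$ | $n^{-1/\nu}$ |
| Intermediate: $\sigma>n^{-1/\nu}$, $\zeta\le1$ | $\dfrac\sigma{\sqrt N}$ | $\dfrac{\sigma/\sqrt N}{1+M/\log(e+N/M)}$ | $\dfrac{\sigma}{N^{3/2}}$ |
| Compact: $\sigma>n^{-1/\nu}$, $\zeta>1$ | $\dfrac{\log(e+\zeta)}N$ | $\dfrac{\log(e+\zeta)/N}{1+M/\log(e+\zeta N/M)}$ | $\dfrac{\log^2(e+\zeta)}{N^2}$ |

**Corollary 1 (Label requirement).** *In the setting of Theorem 2, along any sequence $(n,m,\sigma)$, the rate has the fully labeled order if and only if $M\asymp N$.*

The running example of [S] is $\beta=1$ and $\sigma=n^{-1/6}$. For Lipschitz densities in that example, $\sqrt n$ labels leave the rate at the label-free order $n^{-1/6}(\log n)^{-1/2}$. For any fixed $\delta>0$, $n^{1/2+\delta}$ labels give the full order $n^{-1/6}(\log n)^{-3/2}$.

At fixed noise we can drop the Hölder condition on $f$ and allow selected labels.

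**Theorem 3 (Fixed noise, continuous densities, and selected labels).** *Fix $\sigma\in(0,1]$, and write $p=\log\log n$ and $\lambda=\log((1+m)\log n)$. The following hold for all sufficiently large $n$, uniformly over $0\le m\le n$, with constants depending on $(\beta,\sigma)$.*

- **(Hölder density.)** *On $\mathcal M^H_\beta(\sigma)$,*
$$\mathcal R\asymp\mathcal L\asymp\Big\{\frac{p^2}{\lambda\log n}\Big\}^\beta .$$
- **(Continuous density.)** *On $\mathcal M_\beta(\sigma)$,*
$$\mathcal R\asymp\mathcal L\asymp\Big\{\frac{p^2}{\lambda\log n}\Big(1+\frac{p^2}\lambda\Big)\Big\}^\beta .$$

*Both statements hold for subsample labels and for selected labels.*

## 6 Interpretation and extensions

### 6.1 Why the resolutions multiply

The full sample can remove everything outside a window of width $a\asymp L\ell$, accurately enough to offset the growth of a polynomial of degree $O(L)$. The labeled units then face the compact-support problem of [S] on that shorter interval. Its endpoint resolution is $a/L^2\asymp\ell/L$.

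The lower bound has the same structure. A profile with $T$ vanishing moments is nearly invisible without labels. Mixing its dilations cancels $L$ moments on each side of the cutoff, and multiplies its Lipschitz constant by only $O(L)$.

### 6.2 The role of density smoothness

With all labels, [S] needs no modulus of continuity for $f$. With few labels, the weight $k$ leaks across the cutoff. For a Hölder density, the leaked share is close to the known number $\pi_-$, and Algorithm 1 corrects for it. For a merely continuous density that share is unknown, so it must be made negligible by increasing $q$. Theorem 3 shows that the resulting loss is unavoidable. At $m=0$ it is a factor $(\log\log n)^\beta$.

### 6.3 Limitations and future work

The frontier that is uniform in $\sigma$ assumes a Hölder density and subsample labels. For merely continuous densities, and for selected labels, we determine the rate only at fixed noise. The noise scale, support and exponent are known throughout. The constants are not optimized, and the logarithmic gains may be modest at practical sample sizes. The proofs have not been machine-checked.

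# Appendices

## A Polynomial construction

We use two classical inequalities for a polynomial $P$ of degree at most $r$. Markov's inequality gives $|P'|\le2r^2\sup_{[0,1]}|P|$ on $[0,1]$. Bernstein's inequality gives $\sqrt{1-y^2}\,|P'(y)|\le r\sup_{[-1,1]}|P|$ on $[-1,1]$. All constants in this appendix are absolute.

**Lemma 1 (Endpoint polynomials).** *$F_L$ has degree $L-1$ and $F_L(0)=1$. For $u\in[0,1]$ and $z\in\mathbb C$,*

$$\max\{0,1-2L^2u\}\le F_L(u)\le\min\{1,(L^2u)^{-1}\},\qquad|F_L(z)|\le\{4(1+|z|)\}^{L-1}.$$

*Moreover $K_L\ge cL^2$ on $[0,L^{-2}]$, $\int_0^1u^\beta K_L(u)\,du\le CL^{-2\beta}$, and $|K_L(z)|\le(2+|z|)^{C_1L}$.*

*Proof.* We have $F_L(\sin^2\varphi)=\{\sin(L\varphi)/(L\sin\varphi)\}^2$. This gives nonnegativity, the real upper bound, and $F_L\ge4/\pi^2$ on $[0,L^{-2}]$. Markov's inequality gives the linear lower bound.

The zeros of $F_L$ lie in $[0,1]$, and its leading coefficient has modulus $4^{L-1}/L^2$. This gives the complex bound. The real bounds imply $\int_0^1F_L^3\asymp L^{-2}$ and $\int_0^1u^\beta F_L^3\lesssim L^{-2-2\beta}$. The claims about $K_L$ follow. ∎

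**Lemma 2 (Gaussian inversion).** *Let $P$ be a real polynomial with $|P(z)|\le(2+|z|/\gamma)^r$ on $\mathbb C$, where $\gamma>0$ and $r\ge1$. There is a real function $\psi$ with $E\psi(x+\sigma\varepsilon)=P(x)\Omega(x)$ for all $x$, and*

$$\|\psi\|_2\le\sqrt{\bar\sigma}\,(e+\bar\sigma^2r/\gamma^2)^{Cr}.$$

*Proof.* Put $v=|z|/\bar\sigma$. Then $2+|z|/\gamma\le(2+\bar\sigma\sqrt r/\gamma)(1+v/\sqrt r)$, and $(1+v/\sqrt r)^r\le e^{v\sqrt r}\le e^{4r+v^2/16}$. Hence $g=P\Omega$ satisfies

$$|g(x+iy)|\le\Gamma\exp\Big(\frac{-x^2+3y^2}{16\bar\sigma^2}\Big),\qquad\Gamma=\{e^4(2+\bar\sigma\sqrt r/\gamma)\}^r.$$

Shift the contour of the Fourier integral by $\frac83\bar\sigma^2|t|$ in the decaying direction. This gives $|\hat g(t)|\le C\bar\sigma\Gamma e^{-\bar\sigma^2t^2}$. Define $\hat\psi(t)=e^{\sigma^2t^2/2}\hat g(t)$, which is integrable because $\sigma\le\bar\sigma$. Fourier inversion gives the expectation, and Plancherel's theorem gives $\|\psi\|_2^2\le C\bar\sigma\Gamma^2$. ∎

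**Lemma 3 (Localization).** *There is an absolute integer $A_0$ with the following property. If $a\le\bar\sigma L^2$, both versions of Definition 3 have $k\ge0$ on $[0,a]$, $\kappa\ge c$, and*

$$\eta:=\int_{[-1,1]\setminus[0,a]}\Big(1+\frac{|x|}a\Big)|k(x)|\,dx\le\min\Big\{C2^{-q/2},\frac\kappa8\Big\},$$

$$\int_{-1}^1|x|^\beta|k(x)|\,dx\le C(a/L^2)^\beta.$$

*In addition,*

$$\|\psi_1\|_2\le\bar\sigma^{-1/2}(e+\bar\sigma^2L/a^2)^{CL},\qquad\|\psi_2\|_2\le\bar\sigma^{-1/2}(e+\bar\sigma^2T)^{CT}.$$

*Proof.* Take $A_0\ge\max\{6,4C_1\}$. The constants below do not depend on $A_0$.

1. *The surrogate label.* Put $t=t(x)=|4x/a-2|$. The argument of $F_{8J}$ in Definition 3 equals $t^2/(8J)^2$, and it lies in $[0,1]$ for $|x|\le b$. By Lemma 1, on $[-b,b]$ the value of $F_{8J}$ is nonnegative and lies between $1-2t^2$ and $t^{-2}$.

   Its $q$th power is at least $1/2$ when $t\le1/(2\sqrt q)$, so the normalizing integral is at least $a/(8\sqrt q)$. Thus $0\le H\le1$ and $H'\ge0$ on $[-b,b]$. At points of that interval with $t\ge1$,
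   $$H'(x)\le8\sqrt q\,a^{-1}t^{-2q},\qquad|1\{x\ge a/2\}-H(x)|\le2t^{-q}.\tag{2}$$
   The second bound follows by integrating the first.

2. *Growth.* Use the normalizer bound, the complex bounds of Lemma 1, and the inequalities $L\le q$ and $J\le2^J$. They show that $K_L(z/a)$, $aH'(z)$ and $K_L(z/a)H(z)$ are each bounded in modulus on $\mathbb C$ by
   $$(2+|z|/b)^{C_2T}.\tag{3}$$
   Here $H(z)$ is bounded by integrating $H'$ along the segment from $-b$ to $z$.

3. *Inside $[0,a]$.* Nonnegativity of $k$ follows from Step 1. In the labeled version, $k\le a^{-1}K_L(x/a)$. On $[0,a/(8L^2)]$ we have $t\ge3/2$, so $H\le1/2$, and also $\Omega\ge e^{-1/8}$. Lemma 1 then gives $\kappa\ge c$ and $\int_0^ax^\beta k\le C(a/L^2)^\beta$. In the label-free version, the same two bounds follow from $1/2\le H(a)-H(0)\le1$ and $a\le\bar\sigma$.

4. *On $[-b,b]\setminus[0,a]$.* Here $t\ge2$, $1+|x|/a\le t$ and $|K_L(x/a)|\le t^{2C_1L}\le t^{q/2}$. By (2), $|k|\le2a^{-1}t^{-q/2}$ in both versions. The contribution to $\eta$ is at most $\int_2^\infty t^{1-q/2}dt\le4\cdot2^{-q/2}$.

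5. *On $b<|x|\le1$.* This region is nonempty only when $b=A_0\bar\sigma\sqrt T$. With $v=|x|/b$, we then have $\Omega(x)=e^{-A_0^2Tv^2/8}$, while (3) is at most $e^{2C_2Tv^2}$. If $A_0^2/8\ge2C_2+2$, the contribution to $\eta$ is at most
   $$CJ^2\int_1^\infty ve^{-2Tv^2}dv\le Ce^{-T}\le Ce^{-q}.$$

6. *Leakage and bias.* Steps 4 and 5 give $\eta\le C2^{-q/2}$, which is at most $\kappa/8$ for large $A_0$. Outside $[0,a]$, the $\beta$th absolute moment of $k$ is at most $a^\beta\eta\le C(a/L^2)^\beta$, because $q\ge L$.

7. *Norms.* Apply Lemma 2 to $ak_1$ with $(\gamma,r)=(a,C_1L)$, and to $ak_2$ with $(\gamma,r)=(b,C_2T)$. The remaining factor $\bar\sigma/a=J\bar\sigma/b$ is absorbed by increasing $C$. Finally, $\bar\sigma^2T/b^2\le1+\bar\sigma^2T$. ∎

## B Lower bounds for the partially labeled experiment

### B.1 Two orders of cancellation

A bounded function $\Delta$ supported in $[-1,1]$ has *order* $(T,L)$ if, for nonnegative integers $j$,

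$$\int_{-1}^1x^j\Delta=0\quad(j<T),\qquad\int_0^1x^j\Delta=\int_{-1}^0x^j\Delta=0\quad(j<L).$$

Let $\mathsf P_R$ be the Legendre polynomial, so that $\mathsf P_R(1)=1$ and $|\mathsf P_R|\le1$ on $[-1,1]$. For integers $J,r\ge1$ and $R=2rJ+3$, define

$$G_{0,J,r}(y)=(1-y^2)^{3/2}\,\mathsf T_R(1-2y^2)\,F_J(y^2)^r,$$

$$G_{1,J,r}(y)=(1-y^2)\,\mathsf P_R(1-2y^2)\,F_J(y^2)^r.$$

**Lemma 4 (Profiles).** *For $\iota\in\{0,1\}$, the function $G=G_{\iota,J,r}$ has $G(0)=1$, $G(1)=0$ and $\int_0^1y^{2i+\iota}G(y)\,dy=0$ for $0\le i\le rJ$. On $[0,1]$,*

$$|G(y)|\le\min\{1,(Jy)^{-2r}\},$$

$$|G'(y)|\le CrJ\min\{1,rJy\}\min\{1,(Jy)^{-2(r-1)}\}.$$

*Proof.* Substitute $v=y^2$ in the moment. For $\iota=0$, it becomes the integral of $\mathsf T_R(1-2v)$ against a polynomial of degree below $R$, with weight $\{v(1-v)\}^{-1/2}$. For $\iota=1$, it becomes the corresponding unweighted Legendre integral. Both vanish.

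The bound on $G$ follows from Lemma 1. Let $U(y)$ be the Chebyshev or Legendre factor, and let $V(y)=F_J(y^2)$. Bernstein's inequality in $y$ and Markov's inequality in $v$ give

$$(1-y^2)|U'|\le4R\min\{1,Ry\},\qquad(1-y^2)|V'|\le4J\min\{1,Jy\}.$$

The derivative bound follows because $|G'|\le V^{r-1}\{3y+(1-y^2)(|U'|+r|V'|)\}$. ∎

For bounded $\omega$ supported in $[-1,1]$, define the dilation mixture

$$(S_{\iota,L}\,\omega)(x)=-\int_0^1\omega(x/y)\,G_{\iota,L,2}'(y)\,dy.$$

**Lemma 5 (Dilation mixing).** *The operator $S_{\iota,L}$ preserves support in $[-1,1]$, oddness, continuity and one-sided limits at zero. On each open half-line:*

- *it multiplies the supremum norm and every absolute moment by at most $C$;*
- *it multiplies the Lipschitz constant by at most $CL$;*
- *it multiplies the $j$th moment by a factor that is common to both half-lines and is zero when $j<L$ and $j\equiv\iota\pmod2$.*

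*Proof.* For $G=G_{\iota,L,2}$, Lemma 4 gives

$$-\int_0^1G'=1,\qquad\int_0^1|G'|\le C,\qquad\int_0^1\frac{|G'(y)|}y\,dy\le CL.$$

Dilation by $y$ multiplies Lipschitz constants by $1/y$, and it multiplies $j$th moments by $y^{j+1}\le1$. The moment factor is therefore $-\int_0^1y^{j+1}G'=(j+1)\int_0^1y^jG$, which vanishes as claimed. Limits and continuity follow by dominated convergence. ∎

**Lemma 6 (Jump witness).** *Let $L,J\ge1$ be integers, $T=LJ$ and $0<b\le1$. There is an odd $\Delta$ of order $(T,L)$, supported in $[-b,b]$, with $\Delta(0+)=1$ and $|\Delta|\le C$. Its Lipschitz constant on $(0,\infty)$ is at most $CTL/b$, and*

$$\int|x|^L|\Delta(x)|\,dx\le C(b/J)^{L+1}.$$

*Proof.* Let $\omega(x)=\mathrm{sign}(x)G_{1,J,2L}(|x|)$ on $[-1,1]$, and zero elsewhere. Its odd half-line moments vanish through order $4T+1$. Its even full moments vanish by symmetry. By Lemma 4, it is $CT$-Lipschitz on $(0,\infty)$, and

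$$\int_0^1x^L|\omega|\le\int_0^\infty x^L\min\{1,(Jx)^{-4L}\}\,dx\le J^{-L-1}.$$

Take $\Delta(x)=(S_{0,L}\omega)(x/b)$. By Lemma 5, the mixture also removes the even half-line moments below $L$ and has the stated bounds. ∎

The second witness is regular on the left of the cutoff and may be large on the right.

**Lemma 7 (Density witness).** *Let the integer $T$ be sufficiently large, depending on $\beta$, and let $1\le L\le T^{1/8}$. There is a continuous $\Delta$ of order $(T,L)$ with*

$$\Delta(0)\ge\tfrac12,\qquad|\Delta|\le CT^{\beta/2},\qquad\int|x|^L|\Delta(x)|\,dx\le CT^{\beta/2-3L/4}.$$

*On $(-\infty,0]$ it is bounded by $C$ and has Lipschitz constant at most $CL^2T/\log T$.*

*Proof.*

1. *A few moments.* Let $e_j$ be the orthonormal polynomials for the weight $u(1-u)$ on $[0,1]$. Then $\int_{1/4}^{3/4}e_j^2\le6$. Expand $e_j$ in the Legendre basis of $[1/4,3/4]$ and use $|\mathsf P_i(z)|\le\{2(1+|z|)\}^i$. This gives $|e_j|\le C^{j+1}$ on $[-1,1]$. For $r\ge1$, define on $[-1,1]$
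   $$\omega_0(u)=1-|u|-1\{u\ge0\}\,u(1-u)\sum_{j<r}e_j(u)\int_{-1}^1(1-|v|)e_j(v)\,dv,$$
   and extend it by zero. This function is continuous, equals $1+u$ on $[-1,0]$, and annihilates polynomials of degree below $r$. It is bounded by $C_3^r$ for an absolute $C_3\ge2$.

   Take $r=\lfloor\beta\log T/(2\log C_3)\rfloor$, so that $C_3^r\le T^{\beta/2}$. Put $\omega_1(x)=\omega_0(x/\tau)$, where $\tau=c'r/T$.

2. *Many moments.* Legendre's equation gives $\mathsf P_j^{(i+2)}(0)=-(j-i)(j+i+1)\mathsf P_j^{(i)}(0)$. Since $|\mathsf P_j(0)|\le1$ and $|\mathsf P_j'(0)|\le j$, we get $|\mathsf P_j^{(i)}(0)|\le(3T)^i$ for $j<3T$. The Taylor terms of degree below $r$ integrate to zero against $\omega_1$. Hence
   $$\Big|\int\omega_1\mathsf P_j\Big|\le2C_3^r\sum_{i\ge r}\frac{(3T\tau)^i}{i!}\le4(3ec'C_3)^r\le T^{-5},$$
   if $c'=c'(\beta)$ is small and $T$ is large.

   Let $\Pi$ be the $L^2[-1,1]$ projection of $\omega_1$ onto polynomials of degree below $3T$. It follows that $|\Pi|+|\Pi'|\le C/T$ on $[-1,1]$.

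3. *Localization.* Put $J=\lceil T^{3/4}\rceil$. For large $T$, $G=G_{1,J,L}$ is an even polynomial of degree at most $6LJ+8\le2T$. On $[-1,1]$ it satisfies $|G'|\le CLJ\le1/\tau$ and $|x|^L|G(x)|\le J^{-L}$.

   Let $\omega=(\omega_1-\Pi)G$ on $[-1,1]$, and zero elsewhere. Then $\omega$ is continuous and annihilates polynomials of degree below $T$. It satisfies $\omega(0)\ge1/2$ and $|\omega|\le2T^{\beta/2}|G|$. On the left half-line it is bounded by $2$ and is $C/\tau$-Lipschitz.

4. *Half-line moments.* Take $\Delta=S_{0,L}S_{1,L}\omega$ and apply Lemma 5 twice. ∎

### B.2 Alternative laws

In each pair below, the potential outcomes are conditionally independent Bernoulli variables, and $P_0$ has $f=1/2$. The constant $c_0>0$ is sufficiently small.

**Jump pair.** Take $\Delta$ from Lemma 6, with $\Delta(0)=1$. Put $h=b/(TL)$ and $\alpha=c_0h^\beta$. Under $P_0$, both means equal $1/2$. Under $P_1$,

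$$f=\tfrac12,\qquad\mu_d(x)=\tfrac12+s_d\,\alpha\Delta(|x|).$$

For $x,x'\ge0$ we have $|\Delta(x)-\Delta(x')|\le C\min\{1,|x-x'|/h\}\le C(|x-x'|/h)^\beta$. Both laws therefore belong to $\mathcal M_\beta^H(\sigma)$. Their targets differ by $2\alpha$.

**Density pair.** Take $\Delta$ from Lemma 7. Put $h=\log T/(TL^2)$ and $\alpha=c_0h^\beta$. Under $P_0$, $\mu_0=1/2$ and $\mu_1=3/4$. Under $P_1$,

$$f=\tfrac12+\alpha\Delta,\qquad\mu_1=\tfrac34,\qquad\mu_0(x)=\frac12+\frac{\alpha\Delta(-|x|)}{2+4\alpha\Delta(-|x|)}.$$

We have $\int\Delta=0$, and $\alpha\|\Delta\|_\infty\to0$ as $T\to\infty$. The mean $\mu_0$ involves only the left half of $\Delta$, so it has the required Hölder bound. For large $T$, both laws belong to $\mathcal M_\beta(\sigma)$, and their targets differ by at least $\alpha/6$.

In both pairs, the joint densities $g_0,g_1$ of $(X,Y)$ satisfy, for $x\in[-1,1]$,

$$g_0(x,y)\ge\tfrac18,\qquad g_1(x,y)-g_0(x,y)=\alpha\,\xi_y\,\Delta(x),\qquad|\xi_y|\le1.\tag{4}$$

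Here $(\xi_0,\xi_1)$ is $(-\frac12,\frac12)$ for the jump pair and $(\frac14,\frac34)$ for the density pair.

We use the usual two-point transfer, as in [S, Lemma 7]. Suppose that the two data laws are within total variation $1/5$ and that the targets differ by $\delta$. The two absolute risks of any estimator then sum to at least $4\delta/5$. Any honest interval contains both targets with $P_0$-probability at least $0.9+0.7-1$. Therefore

$$\mathcal R\ge2\delta/5,\qquad\mathcal L\ge3\delta/5.\tag{5}$$

### B.3 Comparison of observed laws

Write $u_+=(\Delta1_{[0,1]})*\phi_\sigma$ and $u_-=(\Delta1_{[-1,0)})*\phi_\sigma$. At $\sigma=0$, convolution is read as the identity.

**Lemma 8 (Subsample labels).** *Under (4), the chi-squared divergences of $P_1$ from $P_0$ for one unlabeled unit and one labeled unit satisfy*

$$\chi_{\rm u}^2\le16\alpha^2\|\Delta\|_\infty\|u_++u_-\|_1,\qquad\chi_{\rm l}^2\le16\alpha^2\|\Delta\|_\infty(\|u_+\|_1+\|u_-\|_1).$$

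*The data laws are within total variation $1/5$ if $n\chi_{\rm u}^2+m\chi^2_{\rm l}\le1/8$.*

*Also, let $\sigma>0$, and let $g$ be bounded and compactly supported with vanishing moments of all orders below $r\ge1$. Then*

$$\|g*\phi_\sigma\|_1\le\Big(\frac e{\sigma^2r}\Big)^{r/2}\int|x|^r|g(x)|\,dx.\tag{6}$$

*Proof.* Let $Q_+=1_{[0,1]}*\phi_\sigma$. Each of the two treated outcome cells has $P_0$-density at least $Q_+/8$, and it is perturbed by at most $\alpha|u_+|$. Since $|u_+|\le\|\Delta\|_\infty Q_+$, these cells contribute at most $16\alpha^2\|\Delta\|_\infty\|u_+\|_1$. The untreated and unlabeled cells are handled in the same way.

The sample divergence is at most $e^{1/8}-1$, and total variation is at most half its square root.

For (6), expand $\phi_\sigma(w-x)$ in $x$ through degree $r-1$. The polynomial part integrates to zero against $g$. The integral remainder has $L^1(dw)$ norm at most $|x|^r\|\phi_\sigma^{(r)}\|_1/r!$. Hermite orthogonality gives $\|\phi_\sigma^{(r)}\|_1\le\sigma^{-r}\sqrt{r!}$, and $r!\ge(r/e)^r$. ∎

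**Lemma 9 (Selected labels).** *Fix $\sigma\in(0,1]$, and let constants depend on $\sigma$. Put*

$$L=14+\lceil7\log(1+m)/\log N\rceil.\tag{7}$$

*Suppose that (4) holds, that $\Delta$ has order $(T,L)$ with $T\ge25T_\star$, and that*

$$\alpha\|\Delta\|_\infty\le1,\qquad\alpha\int|x|^L|\Delta(x)|\,dx\le C(LN^{-2/3})^L.$$

*Then the total variation between the two data laws tends to zero as $n\to\infty$, uniformly over $m$ and over selection rules.*

*Proof.* For large $n$ we have $\bar\sigma=\sigma$, $b_\star=1$ and $L\le N$.

1. *Scores and outcomes.* By (6) and inequality (10) below, the laws of $(W_i,Y_i)_{i\le n}$ differ in total variation by at most
   $$n\alpha\|u_++u_-\|_1\le2n\Big(\frac e{\sigma^2T}\Big)^{T/2}\le2ne^{-6N}\to0.$$
   With probability at least $1-2/n$, every $|W_i|$ is at most $w_n=1+2\sigma\sqrt{\log n}$.

2. *A pointwise bound.* Let $|w|\le w_n$, $|x|\le1$ and $Q=1_{[-1,1]}*\phi_\sigma$. The function $\log\phi_\sigma(w-\cdot)$ has slope at most $C\sqrt N$ in absolute value on $[-1,1]$. Hence $\phi_\sigma(w-x)\le C\sqrt N\,Q(w)$.

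   The $L$th Hermite polynomial at $v$ equals $E(v+i\varepsilon)^L$, which has modulus at most $(|v|+\sqrt L)^L$. Thus $|\phi_\sigma^{(L)}(w-x)|\le(C\sqrt N)^{L+1}Q(w)$. Taylor's theorem and half-line cancellation give, for large $n$,
   $$\frac{\alpha(|u_+(w)|+|u_-(w)|)}{Q(w)}\le\frac{(C\sqrt N)^{L+1}}{L!}(LN^{-2/3})^L\le N^{1-L/7}\le\frac1{N(1+m)}.$$

3. *Labels.* The conditional probability of $D=1$ given $(W,Y)=(w,y)$ is one cell density divided by the sum of two. When the cells are perturbed, this ratio changes by at most their total absolute perturbation divided by their original sum. By (4) and Step 2, the change is at most $8/\{N(1+m)\}$ for $|w|\le w_n$.

   Couple the score–outcome samples maximally, and use the same randomization under both laws. Given these samples, the labels are independent. While the two histories agree, the rule queries the same unit, and the answers can be coupled to disagree with probability at most $8/\{N(1+m)\}$. Outside the events of Step 1, all $m$ answers agree with probability at least $1-8/N$. ∎

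## C Rate comparisons

We collect elementary consequences of Definition 4. They use $1\le M\le N$, $\zeta\le N$, $\max\{1,\zeta\}\ge(e+\zeta)/4$ and $\log y\le\sqrt y$.

Since $\Lambda\ge\log(e+\zeta)\ge1$,

$$\tfrac12\le T_\star\le N,\qquad\frac M\Lambda\le\frac MN\,T_\star,\qquad L_\star\le\min\{3T_\star,2M\}.\tag{8}$$

Since $\bar\sigma^2/\ell^2=N\max\{1,\zeta\}/\log^2(e+\zeta)$,

$$\frac N4\le\frac{\bar\sigma^2}{\ell^2}\le N(1+\zeta)\le Me^\Lambda,\qquad\frac{\bar\sigma}{h_\star}\le\min\{3N^2,\,2M^{3/2}e^{\Lambda/2}\}.\tag{9}$$

Since $\bar\sigma^2T_\star/b_\star^2=\max\{1,\zeta\}/\log(e+\zeta)$, every $T\ge25T_\star$ satisfies

$$\frac{\bar\sigma^2T}{eb_\star^2}\ge\sqrt{e+\zeta},\qquad\Big(\frac{eb_\star^2}{\bar\sigma^2T}\Big)^{T/2}\le e^{-6N}.\tag{10}$$

Finally, $\bar\sigma^2T_\star=\zeta/\log(e+\zeta)$ implies

$$\min\{1,\bar\sigma\sqrt{T_\star}\}\asymp b_\star.\tag{11}$$

## D Proofs of the main results

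### Proof of Theorem 1

1. *Population averages.* Let $\mu$ equal $\mu_1$ on $[0,1]$ and $\mu_0$ on $[-1,0)$. The error is symmetric and independent of $(X,Y)$, so
   $$A_d:=E\hat A_d=\int_{-1}^1k(x)\mu(s_dx)f(s_dx)\,dx,\qquad B_d:=E\hat B_d=\int_{-1}^1k(x)f(s_dx)\,dx.$$
   Lemma 3 gives $B_d\ge\kappa/4-3\eta/4\ge\kappa/8$, $|A_d/B_d|\le6$ and $|\pi_-|\le1/7$.

2. *Sampling error.* The density of $s_dW$ is at most $3/4$. Hence $E|\hat A_d-A_d|$ and $E|\hat B_d-B_d|$ are each at most $\|\psi_1\|_2/\sqrt m+\|\psi_2\|_2/\sqrt n$, with the first term absent in the label-free version. Flooring at $\kappa/8$ cannot move $\hat B_d$ away from $B_d$. Therefore
   $$\Big|\frac{\hat A_d}{\max\{\hat B_d,\kappa/8\}}-\frac{A_d}{B_d}\Big|\le\frac8\kappa\big(|\hat A_d-A_d|+6|\hat B_d-B_d|\big).$$
   The norm bounds of Lemma 3 yield the last two terms of (1).

3. *Bias.* Put $\pi_d=B_d^{-1}\int_{-1}^0k(x)f(s_dx)\,dx$. Replace each conditional mean by its value at zero. Lemma 3 gives
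   $$A_d/B_d=\mu_d(0)-s_d\theta\pi_d+O\big((a/L^2)^\beta\big).$$
   The difference of the two population ratios is therefore $\theta(1-\pi_0-\pi_1)+O((a/L^2)^\beta)$. After division by $1-2\pi_-$, it differs from $\theta$ by at most
   $$C\{(a/L^2)^\beta+|\pi_0-\pi_-|+|\pi_1-\pi_-|\}.$$

4. *Leakage.* On $\mathcal M_\beta(\sigma)$, we have $|\pi_d|+|\pi_-|\le C\eta\le C2^{-q/2}$. On $\mathcal M^H_\beta(\sigma)$, use instead
   $$\pi_d-\pi_-=\frac1{B_d}\int_{-1}^1k(x)\,(1\{x<0\}-\pi_-)\,\{f(s_dx)-f(0)\}\,dx=O\big((a/L^2)^\beta\big).$$

Projection cannot increase the error, since $|\theta|\le1/2$. This proves the risk bounds. Coverage follows from Markov's probability inequality. ∎

### Proof of Theorem 2

1. *Tuning.* We choose a small constant $\delta$, and then a small constant $\delta'\le\delta/(2A_0^4)$. If $\delta'M\ge\Lambda$, use the labeled version with $L=\lfloor\delta'M/\Lambda\rfloor$. Otherwise use the label-free version. In both cases $L\asymp L_\star$. Put
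   $$q=A_0L,\qquad J=\max\{A_0^3,\lfloor\delta T_\star/q\rfloor\}.$$
   By (8), in the labeled case $\delta T_\star/q\ge2A_0^3$. In both cases, therefore, $\delta T_\star/2\le T\le\max\{\delta T_\star,A_0^4\}$.

   By (11), $a=qb/T\asymp q\ell$, with constants independent of $\delta'$. Also $a\le A_0\bar\sigma\sqrt{q/J}\le\bar\sigma L^2$. Thus Theorem 1 applies, and its first term has order $h_\star^\beta$.

2. *Full-sample term.* For small $\delta$, we have $(e+\bar\sigma^2T)^{CT}\le Ce^{N/4}$. Since $n\bar\sigma^\nu\ge1$, we also have $n\bar\sigma^\nu\ge e^N/4$. The last term of (1) is then at most $C\bar\sigma^\beta e^{-N/4}$. By (9), this is $O(h_\star^\beta)$.

3. *Labeled term.* In the labeled case, $M/L\le2\Lambda/\delta'$. By (9),
   $$\frac{\bar\sigma^2L}{a^2}\le\frac{C\bar\sigma^2}{L\ell^2}\le\frac{C\Lambda e^\Lambda}{\delta'}.$$
   Hence $CL\log(e+\bar\sigma^2L/a^2)\le C\delta'\log(e/\delta')M\le M/4$ for small $\delta'$.

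   Since $M\ge1/\delta'\ge2$, we have $m\bar\sigma^\nu\ge e^M/2$. The middle term of (1) is at most $C\bar\sigma^\beta e^{-M/4}$. This is $O(h_\star^\beta)$ by (9) and $\Lambda\le\delta'M$. Both upper bounds follow.

4. *Direct lower bound.* If $\sigma\le n^{-1/\nu}$, then $h_\star\asymp n^{-1/\nu}$. Use the jump pair with $h=n^{-1/\nu}$ and $\Delta(x)=\mathrm{sign}(x)(1-|x|/h)_+$. Since $\|u_\pm\|_1\le h$, Lemma 8 gives $n\chi^2_{\rm u}+m\chi_{\rm l}^2\le Cc_0^2nh^\nu=Cc_0^2$. Choose $c_0$ small and apply (5).

5. *Noisy witness.* Now let $\sigma>n^{-1/\nu}$, so that $\bar\sigma=\sigma$. Use the jump pair with
   $$b=b_\star,\qquad L=\lceil24L_\star\rceil,\qquad J=\lceil25T_\star/L\rceil,\qquad T=LJ.$$
   By (8), $25T_\star\le T\le100T_\star$. Hence $h=b/(TL)\asymp h_\star$, and $h\le\ell\le2\sigma$ by (9).

6. *Unlabeled information.* Apply (6) with $r=T$. By (10) and $b\le\sigma\sqrt N$,
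   $$n\chi_{\rm u}^2\le Cc_0^2\,nh^{2\beta}b\,e^{-6N}\le Cc_0^2\,n\sigma^\nu\sqrt N\,e^{-6N}\le Cc_0^2.$$

7. *Labeled information.* Put $\Xi=\sigma^2L/\{e(b/J)^2\}=J\sigma^2T/(eb^2)$. We have $J\ge T_\star/L_\star\ge N/\{2M\log(e+\zeta)\}$, so (10) gives
   $$\Xi\ge\max\{\sqrt{e+\zeta},\ N/(2M)\}.$$
   It follows that $e^\Lambda\le4\Xi^3\le\Xi^6$ and that $b/J\le\sigma\sqrt L$. Apply (6) with $r=L$, and use Lemma 6 and $L\Lambda\ge24M$:
   $$\|u_\pm\|_1\le C\,\frac bJ\,\Xi^{-L/2}\le C\sigma\sqrt L\,e^{-L\Lambda/12}\le C\sigma e^{-L\Lambda/24}\le C\sigma e^{-M}.$$
   Thus $m\chi^2_{\rm l}\le Cc_0^2\,m\sigma^\nu e^{-M}\le Cc_0^2$.

For small $c_0$, Lemma 8 and (5) give both lower bounds. ∎

### Proof of Corollary 1

At $m=n$ we have $L_\star\asymp T_\star$. If $M\asymp N$, then $\Lambda\asymp\log(e+\zeta)$, and again $L_\star\asymp T_\star$. If $M/N\to0$ along a subsequence, then $N\to\infty$ and hence $T_\star\to\infty$. By (8), $L_\star/T_\star\le1/T_\star+M/N\to0$. ∎

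### Proof of Theorem 3

Constants may now depend on $\sigma$. For large $n$, uniformly in $m$,

$$N\asymp\log n,\qquad\Lambda\asymp p,\qquad\ell=\frac1{T_\star}\asymp\frac p{\log n},\qquad L_\star\asymp\frac\lambda p.$$

The two claimed rates are therefore the $\beta$th powers of

$$\frac\ell{L_\star}\qquad\text{and}\qquad\frac\ell{L_\star}+\frac{\ell p}{L_\star^2}.$$

Subsample labeling is one selection rule. It suffices to prove the upper bounds for subsample labels and the lower bounds for selected labels.

1. *Upper bounds.* Theorem 2 covers $\mathcal M_\beta^H(\sigma)$. For $\mathcal M_\beta(\sigma)$, keep the version and the value of $L$ from its proof, and take
   $$q=A_0L+\lceil8p\rceil,\qquad J=\lfloor\delta T_\star/q\rfloor.$$
   For large $n$ we have $J\ge A_0^3$ and $\delta T_\star/2\le T\le\delta T_\star$. Thus $a\asymp(L+p)\ell$, and $a/L^2\to0$, so Theorem 1 applies.

   Steps 2 and 3 of that proof use only the upper bound on $T$ and the inequality $a\ge cL\ell$, and both hold with the same constants. The sampling terms therefore remain $O(h_\star^\beta)$. The leakage term satisfies $2^{-q/2}\le(\log n)^{-2}\lesssim h_\star^\beta$. The first term of (1) has order $\{\ell(L_\star+p)/L_\star^2\}^\beta$, as required.

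2. *First lower bound.* Take $L$ from (7), so that $L\asymp L_\star$. Use the jump pair with $b=1$ and $J=\lceil25T_\star/L\rceil$. Then $25T_\star\le T\lesssim T_\star$, and $1/J\le L/T_\star\le LN^{-2/3}$ for large $n$. By Lemma 6, the hypotheses of Lemma 9 hold. The transfer (5) gives a lower bound of order $(TL)^{-\beta}\asymp(\ell/L_\star)^\beta$ on both classes.

3. *Second lower bound.* If $L_\star\ge p$, Step 2 already matches the upper bound on $\mathcal M_\beta(\sigma)$. Otherwise take $T=\lceil25T_\star\rceil$ and the same $L$. For large $n$ we have $L\le Cp\le T^{1/8}$, so the density pair is defined.

   Since $\alpha T^{\beta/2}\to0$ and $T^{-3/4}\le N^{-2/3}$, Lemma 7 verifies the hypotheses of Lemma 9. The transfer (5) gives a lower bound of order
   $$\Big(\frac{\log T}{TL^2}\Big)^\beta\asymp\Big(\frac{\ell p}{L_\star^2}\Big)^\beta$$
   on $\mathcal M_\beta(\sigma)$. Together with Step 2, this completes the proof. ∎

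## References

[S] The source paper, a manuscript on minimax estimation and honest inference for a latent-cutoff treatment effect under Gaussian measurement error. Its title and authors are absent from our copy, so it is cited by statement number.

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023). Prediction-powered inference. *Science* 382, 669–674.

Castelli, V., and Cover, T. M. (1996). The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Transactions on Information Theory* 42, 2102–2117.

Davezies, L., and Le Barbanchon, T. (2017). Regression discontinuity design with continuous measurement error in the running variable. *Journal of Econometrics* 200, 260–281.

Dong, H. (2018). *Essays in Microeconometrics*. PhD thesis, London School of Economics.

Eckhoff, K. S. (1995). Accurate reconstructions of functions of finite regularity from truncated Fourier series expansions. *Mathematics of Computation* 64, 671–690.

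Fan, J., and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics* 21, 1900–1925.

Goldenshluger, A., Tsybakov, A., and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *Annals of Statistics* 34, 350–372.

Ivanov, K. G., and Totik, V. (1990). Fast decreasing polynomials. *Constructive Approximation* 6, 1–20.

Meister, A. (2007). Deconvolving compactly supported densities. *Mathematical Methods of Statistics* 16, 63–76.

Neumann, M. H. (1997). Optimal change-point estimation in inverse problems. *Scandinavian Journal of Statistics* 24, 503–521.

Pei, Z., and Shen, Y. (2017). The devil is in the tails: regression discontinuity design with measurement error in the assignment variable. *Advances in Econometrics* 38, 455–502.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

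Wu, Y., and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981–2007.
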